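\documentclass{article}
\usepackage[paper=a4paper,left=30mm,right=30mm,top=25mm,bottom=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{booktabs,enumerate}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\de}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{[0,1]}
\newcommand{\K}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\SI}{\mathrm{SI}}
\newcommand{\CI}{\mathrm{CI}}
\newcommand{\PQD}{\mathrm{PQD}}
\newcommand{\rhoup}{\overline{\rho}}
\newcommand{\rholo}{\underline{\rho}}
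\DeclareMathOperator{\sgn}{sgn}

\title{\textbf{Sharp bounds between Spearman's rho and Gini's gamma\\ under positive dependence}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the bounds between Spearman's rho and Gini's gamma improve under three standard notions of positive dependence. For stochastically increasing copulas we prove $\rho\ge(3\gamma+\gamma^{3/2})/4$ and attain equality for every $\gamma\in[0,1]$. The greatest rho in this class is exactly $\kappa\gamma^{2/3}$ when $\gamma\le0.011$, where $\kappa\approx1.005$ comes from an Emden--Fowler equation. For all other $\gamma$ we locate it to within $0.01$. Copulas that are stochastically increasing in both directions satisfy $\gamma\le\rho\le\frac94(3-\sqrt5)\gamma$, with optimal constants. Under positive quadrant dependence, the greatest rho compatible with $\gamma=0$ is $16/27-2\pi/(9\sqrt3)$, and the least rho is asymptotic to $\sqrt{8/5}\,\gamma^{3/2}$ as $\gamma\downarrow0$. This gives the exact leading term at $\gamma=0$ of both boundaries in all three classes. The main tool is a representation of stochastically increasing copulas by random monotone paths, together with dual inequalities that hold along every such path.
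\end{abstract}

\section{Introduction}\label{sec:intro}

Two rank correlations can take quite different values on the same distribution. The set of pairs that can occur describes the possible disagreement, and it shrinks when the distribution is known to be positively dependent. For a class $\K$ of bivariate copulas, we consider the region
\[
\Omega^{\K}\coloneqq\{(\rho(C),\gamma(C)):C\in\K\}
\]
of Spearman's rho and Gini's gamma. With $\Pi(u,v)=uv$ and $D=C-\Pi$, these coefficients are
\begin{equation}\label{eq:defs}
\rho(C)=12\int_{\I^2}D(u,v)\de u\de v,\qquad
\gamma(C)=4\int_0^1\{D(u,u)+D(u,1-u)\}\de u .
\end{equation}

Ansari, Rockel and Steinma\ss{}l \cite{ARS} determined the region for the class of all copulas, building on the rho--footrule region of \cite{ARfoot}. They found that $|\rho-\gamma|$ can be as large as $0.34406\ldots$, and that $\gamma=0$ is compatible with $\rho=0.33209\ldots$. The shuffles attaining these constants vanish near the origin, so they are not even positively quadrant dependent. We ask how much better the bounds become in the following three classes; see \cite{Lehmann} and \cite[Section~5.2]{Nelsen} for background. A copula $C$ is
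\begin{itemize}
\item \emph{positively quadrant dependent} (PQD) if $C\ge\Pi$;
\item \emph{stochastically increasing} (SI) if $u\mapsto C(u,v)$ is concave for every $v$;
\item \emph{conditionally increasing} (CI) if $C$ and its transpose are both SI.
\end{itemize}
We have $\CI\subset\SI\subset\PQD$. Each class is compact and convex and contains $\Pi$ and $M(u,v)=\min(u,v)$. Its region is therefore described by the convex function $\rholo_{\K}$ and the concave function $\rhoup_{\K}$ given, for $0\le g\le1$, by
\[
\rholo_{\K}(g)\coloneqq\min\{\rho(C):C\in\K,\ \gamma(C)=g\},\qquad
\rhoup_{\K}(g)\coloneqq\max\{\rho(C):C\in\K,\ \gamma(C)=g\}.
\]

Table~\ref{tab:literature} lists earlier comparisons under positive dependence. The closest is the inequality $2\rho\le3\gamma$ of Fuchs and Tschimpke \cite{FT}. It assumes their \emph{positive measure inducing} (PMI) property, which neither implies nor follows from SI. Theorem~\ref{thm:main} shows that the factor $3/2$ is too small for CI copulas and that no finite factor works for SI copulas.

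\begin{table}[t]
\centering\small
\caption{Some comparisons of rank correlations under positive dependence. Here $\tau$ is Kendall's and $\xi$ is Chatterjee's coefficient.}
\label{tab:literature}
\begin{tabular}{@{}llll@{}}
\toprule
Coefficients & Assumption & Reference & Result\\
\midrule
$(\tau,\rho)$ & tail monotonicity & \cite{CG} & $\tau\le\rho$\\
$(\xi,\rho)$ & SI & \cite{ARxi} & $\xi\le\rho$\\
$(\xi,\tau)$ & SI & \cite{Rockel} & $\xi\le\tau$\\
$(\rho,\gamma)$ & PMI & \cite{FT} & $2\rho\le3\gamma$\\
$(\rho,\gamma)$ & SI, CI, PQD & This paper & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\end{table}

The constant $\kappa\approx1.005$ and the explicit algebraic curve $\rho^+$ in our main result are defined in \eqref{eq:kappa} and \eqref{eq:outer}.

\begin{theorem}[Rho and gamma under positive dependence]\label{thm:main}
\leavevmode
\begin{enumerate}[(i)]
\item For stochastically increasing copulas,
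\begin{align}
\rholo_{\SI}(g)&=\frac{3g+g^{3/2}}4, &&0\le g\le1,\label{eq:si-lower}\\
\rhoup_{\SI}(g)&=\kappa g^{2/3}, &&0\le g\le(2\kappa/9)^3.\label{eq:si-upper}
\end{align}
The second interval contains $[0,0.011]$. Moreover, $\rho^+(g)-\frac1{100}<\rhoup_{\SI}(g)\le\rho^+(g)$ for all $g\in\I$.
\item For conditionally increasing copulas, $\rholo_{\CI}(g)=g$ for all $g\in\I$, and
\begin{equation}\label{eq:ci}
\sup_{0<g\le1}\frac{\rhoup_{\CI}(g)}g=\lim_{g\downarrow0}\frac{\rhoup_{\CI}(g)}g=\frac94(3-\sqrt5)=1.7188\ldots.
\end{equation}
\item For positively quadrant dependent copulas,
\begin{equation}\label{eq:pqd}
\rhoup_{\PQD}(0)=\rho_*\coloneqq\frac{16}{27}-\frac{2\pi}{9\sqrt3}=0.1895\ldots,
\qquad
\lim_{g\downarrow0}\frac{\rholo_{\PQD}(g)}{g^{3/2}}=\sqrt{\frac85}.
\end{equation}
\end{enumerate}
\end{theorem}

The three classes thus behave differently near $\gamma=0$. Under PQD, gamma can vanish although rho is substantial. Under SI, the two coefficients vanish together but need not have the same order. Under CI, they are comparable. The theorem gives the leading term at $\gamma=0$ of all six boundaries, and two of them in full. It does not give $\rhoup_{\SI}$ exactly beyond the interval in \eqref{eq:si-upper}. Nor does it determine $\rhoup_{\CI}$ or the PQD boundaries for $0<g<1$.

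For part~(i), we represent SI copulas by random nondecreasing paths $\sigma\colon\I\to[-1,1]$ with $\E\sigma(y)=y$, so that
\begin{equation}\label{eq:objective}
\rho-\tfrac32t\gamma=\frac32\,\E\int_0^1c_t(\sigma(y),y)\de y,\qquad
c_t(s,y)\coloneqq1-s^2-2t\min(1-|s|,1-y).
\end{equation}
Optimizing separately for each $y$, in the way that the sections of an SI copula are treated in \cite{ARxi}, gives the curve $\rho^+$. The resulting laws are not monotone in $y$, so they do not form a copula. The sharp formulas \eqref{eq:si-lower} and \eqref{eq:si-upper} need dual inequalities that fail pointwise but hold after integration along each monotone path. The paths on the upper boundary have flat pieces, as in the ironing procedure of Myerson \cite{Myerson}. Each path has its own flat level, and the mean constraint couples these levels through a nonlinear differential equation.

Part~(ii) is a sharp comparison between the integral of a separately concave function and that of its diagonal trace; see \cite{KP} for the related question of which traces can occur. The constant $\rho_*$ in part~(iii) comes from the sign--magnitude decomposition of \cite{ARS}. Under PQD, the single equation $\gamma=0$ fixes the laws of the signed smaller magnitude and of the larger magnitude, and a transport problem with a support constraint remains.

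Section~\ref{sec:main} defines the constants and states two consequences. Section~\ref{sec:construction} constructs the copulas. Section~\ref{sec:proof} proves the matching inequalities, Theorem~\ref{thm:main} and the consequences.

\section{Boundary constants and consequences}\label{sec:main}

\subsection{The Emden--Fowler constant and the outer curve}

On the continuous functions $F\ge1$ on $\I$, the right-hand side of
\[
F(x)=1+x\int_0^1(1-z)\sqrt{F(zx)}\de z
\]
is a contraction in the uniform norm. Its fixed point solves the Emden--Fowler equation
\[
xF''+2F'=\sqrt F,\qquad F(0)=1.
\]
Put $f=\sqrt F$ and $\Theta(x)=(xF)'(x)=1+\int_0^xf$. Since $F'(x)=\int_0^1zf(zx)\de z$, the function $f$ increases and $\frac12\le F'\le\frac12f$. Hence, on $\I$,
\begin{equation}\label{eq:f-bounds}
0<f'\le\tfrac14,\qquad 1+\tfrac x5\le f\le1+\tfrac x4,\qquad 1+x+\tfrac{x^2}{10}\le\Theta\le1+x+\tfrac{x^2}8 .
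\end{equation}

\begin{lemma}[The matching condition]\label{lem:root}
There is $x_*\in[0.75,0.85]$ such that $q=2x_*^2/\Theta(x_*)$ and $m=2-2x_*f(x_*)/\Theta(x_*)$ satisfy $\frac12<q<m<2$ and
\begin{equation}\label{eq:match}
q^3-12q+12m^2-4m^3=0.
\end{equation}
\end{lemma}

\begin{proof}
Regard $q$ and $m$ as functions of $x\in[0.75,0.85]$. By \eqref{eq:f-bounds}, $0.56<q<0.79$ and $0.88<m<2$ on this interval. The polynomial $12m^2-4m^3$ increases on $[0,2]$ and equals $8$ at $m=1$. At $x=0.75$, \eqref{eq:f-bounds} gives $m>1$ and $q<2/3$, so the left-hand side of \eqref{eq:match} is positive. At $x=0.85$ it gives $m<1$ and $0.74<q<0.76$, so that side is negative.
\end{proof}

Fix such an $x_*$ and put $r_0=q/x_*$. For $0\le w\le q$, set
\[
r(w)=r_0f(w/r_0),\qquad T(w)=r_0^2\,\Theta(w/r_0),\qquad e(w)=T(w)-wr(w).
\]
These functions satisfy
\begin{equation}\label{eq:ode}
\begin{gathered}
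T=r^2+2wrr',\qquad T'=r,\qquad e'=-wr',\qquad 0<r'\le\tfrac14,\\
T(0)=e(0)=r_0^2,\qquad T(q)=2q,\qquad r(q)=2-m,\qquad e(q)=qm.
\end{gathered}
\end{equation}
Define
\begin{equation}\label{eq:kappa}
\Gamma=\int_0^q\{T(w)^2-w^4\}\de w,\qquad \kappa=\tfrac98\,\Gamma^{1/3}.
\end{equation}
The proof of Theorem~\ref{thm:main} shows that $\kappa$ does not depend on the choice of $x_*$ and that $1.003<\kappa<1.045$. Numerical evaluation, which is not used in any proof, gives $x_*\approx0.797$, $q\approx0.678$ and $\kappa\approx1.005$.

The outer curve is
\begin{equation}\label{eq:outer}
\rho^+(g)=\inf_{t>0}\{h(t)+\tfrac32tg\},\qquad
h(t)=\begin{cases}1-\frac32t+\frac38t^2+\frac15t^3,&t\le1,\\[1mm] 3/(40t^2),&t\ge1.\end{cases}
\end{equation}
Explicitly, $\rho^+(g)=\frac9{40}(10g)^{2/3}$ for $g\le\frac1{10}$. The rest of the curve is given by $g=1-\frac12t-\frac25t^2$ and $\rho^+=1-\frac38t^2-\frac25t^3$ with $t\in\I$.

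\subsection{Two consequences}

The first consequence should be compared with the constants $0.34406\ldots$ and $0.33209\ldots$ of \cite{ARS}.

\begin{corollary}[Discrepancy and sign threshold]\label{cor:discrepancy}
We have
\[
\max_{C\in\SI}\{\gamma(C)-\rho(C)\}=\frac1{27},\qquad
0.217<\max_{C\in\SI}\{\rho(C)-\gamma(C)\}\le\frac{61}{270}<0.226 .
\]
A PQD copula with $\rho>\rho_*$ has $\gamma>0$, and $\rho_*$ cannot be lowered.
\end{corollary}

For a family of copulas $C_\delta\ne\Pi$ tending to $\Pi$ as $\delta\downarrow0$, put
\[
\operatorname{eff}=\frac32\lim_{\delta\downarrow0}\Bigl(\frac{\gamma(C_\delta)}{\rho(C_\delta)}\Bigr)^2
\]
whenever the limit exists. Under independence, the sample versions of gamma and rho have asymptotic variances $2/3$ and $1$. Under the usual regularity conditions, $\operatorname{eff}$ is therefore the Pitman efficiency of Gini's test of independence relative to Spearman's; see \cite{GNB}.

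\begin{corollary}[Efficiency bounds]\label{cor:efficiency}
SI families satisfy $0\le\operatorname{eff}\le8/3$, and CI families satisfy
\[
0.5077\ldots=\frac{7+3\sqrt5}{27}\le\operatorname{eff}\le\frac32 .
\]
All four bounds are best possible, even among families $(1-\delta)\Pi+\delta C$ in which $C$ has a bounded density.
\end{corollary}

\section{Monotone paths and extremal copulas}\label{sec:construction}

\subsection{The path representation}

A \emph{profile} is a random nondecreasing function $\sigma\colon\I\to[-1,1]$ such that $\E\sigma(y)=y$ for all $y$ and $\sigma(0)$ is symmetrically distributed. By quantile coupling, it suffices to specify laws for $\sigma(y)$ that have these two properties and increase stochastically in $y$.

\begin{lemma}[Moment representation]\label{lem:profile}
The region $\Omega^{\SI}$ consists exactly of the pairs
\begin{equation}\label{eq:profile}
\rho=\frac32\,\E\int_0^1\{1-\sigma(y)^2\}\de y,\qquad
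\gamma=2\,\E\int_0^1\min(1-|\sigma(y)|,1-y)\de y,
\end{equation}
where $\sigma$ ranges over all profiles.
\end{lemma}

\begin{proof}
If $C$ is SI, the right derivative of $C(\cdot,v)$ is the survival function of a variable $L_v\in\I$. Thus
\[
C(u,v)=\E\min(u,L_v),\qquad \E L_v=v.
\]
As $C$ is 2-increasing, $L_v$ increases stochastically in $v$, and we may take $v\mapsto L_v$ nondecreasing. Conversely, every such process defines an SI copula by this formula. Put $y=2v-1$ and $s(y)=2L_v-1$. Then
\[
\int_0^1\min(u,L_v)\de u=\frac{3+2s-s^2}8,\qquad
\min(v,L_v)+\min(1-v,L_v)=L_v+\frac{1-\max(|s|,|y|)}2 .
\]
By \eqref{eq:defs}, $\rho=\frac34\E\int_{-1}^1(1-s^2)\de y$ and $\gamma=\E\int_{-1}^1\{1-\max(|s|,|y|)\}\de y$. With an independent fair sign $\varepsilon$, the profile $\sigma(y)=\varepsilon s(\varepsilon y)$ therefore satisfies \eqref{eq:profile}.

Given a profile, assign to $s(y)$ the law of $\sigma(y)$ for $y\ge0$ and the law of $-\sigma(-y)$ for $y\le0$. These laws agree at $0$, have mean $y$ and increase stochastically. They yield an SI copula satisfying \eqref{eq:profile}.
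\end{proof}

This proves \eqref{eq:objective}. For a bounded measurable multiplier $\psi$, the mean constraint then gives
\begin{equation}\label{eq:lagrange}
\begin{gathered}
\rho-\tfrac32t\gamma=\frac32\,\E\int_0^1\LL(\sigma(y),y)\de y+3\int_0^1\psi(y)(1-y)\de y,\\
\LL(s,y)\coloneqq c_t(s,y)-2\psi(y)(1-s).
\end{gathered}
\end{equation}

\subsection{The stochastically increasing constructions}

\begin{example}[The lower boundary]\label{ex:si-lower}
Let $b\in\I$ and $k=(1-b)/2$. For $y<b$, let $\sigma(y)$ equal $-1$ with probability $k$, equal $y$ with probability $(b-y)/(1-y)$, and equal $1$ otherwise. For $y\ge b$, let $\sigma(y)=\pm1$ with mean $y$. These laws define a profile, and \eqref{eq:profile} gives
\[
\gamma=2\int_0^b(b-y)\de y=b^2,\qquad
\rho=\frac32\int_0^b(b-y)(1+y)\de y=\frac{3b^2+b^3}4 .
\]
The corresponding copula is radially symmetric. It equals $uv$ for $v\le k$ and $ku+(1-k/v)\min(u,v)$ for $k<v\le\frac12$.
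\end{example}

For the upper boundary, fix $\lambda=2t\ge4$. We use the variables $\theta=\lambda(1-y)\in[0,\lambda]$ and $z=1-s\in[0,2]$, in which paths are again nondecreasing. By \eqref{eq:ode}, $e$ maps $[0,q]$ bijectively onto $[qm,r_0^2]$, and $T$ maps it bijectively onto $[r_0^2,2q]$. We can thus define
\begin{equation}\label{eq:p}
p(\theta)=\begin{cases}
\sqrt\theta,&0\le\theta\le q^2,\\
\theta/q,&q^2\le\theta\le qm,\\
2-r(w),&\theta=e(w),\\
2-r(w)-wr'(w),&\theta=T(w),\\
1,&2q<\theta\le\lambda.
\end{cases}
\end{equation}
This function is continuous and nonnegative on $[0,2q]$, and it increases on $[0,r_0^2]$.

\begin{definition}[The upper extremizers]\label{def:upper}
For $0\le w\le q$, let
\[
z_w(\theta)=\begin{cases}
0,&0\le\theta<w^2,\\
p(\theta),&w^2\le\theta<e(w),\\
2-r(w),&e(w)\le\theta<T(w),\\
2,&T(w)\le\theta\le\lambda.
\end{cases}
\]
For $q<w\le\lambda$, let $z_w(\theta)=2\cdot\mathbf 1\{\theta\ge2w\}$. With $\omega$ uniform on $[0,\lambda]$, put $\sigma_\lambda(y)=1-z_\omega(\lambda(1-y))$.
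\end{definition}

To see that $\sigma_\lambda$ is a profile, we check that $\int_0^\lambda z_v(\theta)\de v=\theta$. This is immediate for $\theta\le qm$ and for $\theta\ge2q$. By \eqref{eq:ode}, $\int_w^q(2-r)=T(w)-2w$. The paths with index below $w$ add $w(2-r(w))$ to this at $\theta=e(w)$, and they add $2w$ at $\theta=T(w)$. In both cases the total is $\theta$. Finally, $\sigma_\lambda(0)=\pm1$ has mean zero and is therefore symmetric.

\begin{example}[Nearly optimal profiles for every slope]\label{ex:inner}
For $0<t\le1$, let $\sigma(y)$ take the values in the table below. In the second row, the value $t$ has probability $2/3$. All other probabilities are determined by $\E\sigma(y)=y$. We write $k=1-y$ and $\Delta(y)=2t\,\E(|\sigma(y)|-y)_+-\operatorname{Var}\sigma(y)$.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{llll}
\toprule
\text{range of }y&\text{values}&\Delta(y)&\int\Delta\\
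\midrule
{[0,t/3]}&-t,\ t&(t-y)^2&19t^3/81\\
{[t/3,2t/3]}&-t,\ 0,\ t&\frac43t^2-\frac{11}3ty+3y^2&5t^3/54\\
{[2t/3,1-t/3]}&y-2t/3,\ y+t/3&2t^2/9&2t^2(1-t)/9\\
{[1-t/3,1-2t/9]}&1-3k,\ 1&\frac43tk-2k^2&52t^3/2187\\
{[1-2t/9,1]}&1-\sqrt{2tk},\ 1&(\sqrt{2tk}-k)^2&292t^3/10935\\
\bottomrule
\end{array}
\]
The laws increase stochastically within each row and agree at the junctions, so they define a profile. Since $\E c_t(\sigma(y),y)=1-y^2-2t(1-y)+\Delta(y)$, summing the last column gives
\begin{equation}\label{eq:gap}
\rho-\tfrac32t\gamma=h(t)-G(t),\qquad G(t)\coloneqq\frac{t^2}{24}-\frac{161t^3}{4860}\le G\Bigl(\frac{135}{161}\Bigr)<\frac1{100}.
\end{equation}

For $t>1$, start from the profile $\tilde\sigma$ for $t=1$. Its values at $y$ lie in $\{-1,1\}\cup[0,y]$. For $y\ge1-1/t$, let $\sigma(y)$ have the law of $\tilde\sigma(1-t(1-y))$ with probability $1/t$, and let it equal $1$ otherwise. For smaller $y$, let $\sigma(y)=\pm1$ with mean $y$. This is a profile, and its value in \eqref{eq:objective} is $t^{-2}$ times the value for $t=1$. Thus $\rho-\frac32t\gamma=h(t)-G(1)/t^2$.
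\end{example}

\subsection{The conditionally increasing and quadrant dependent constructions}

Put $\ell=3-\sqrt5$, so that $\ell^2=6\ell-4$.

\begin{example}[The largest ratio under CI]\label{ex:ci}
For $0<\eta<\ell$ and $x,y\in[-1,1]$, let
\[
k(x)=\min\Bigl(1,\frac{1-|x|}\ell\Bigr),\qquad \chi(x)=\min\Bigl(1,\frac{1-|x|}\eta\Bigr),
\]
and put $H_\eta(x,y)=k(x)\{\chi(y)-k(y)\}+\chi(x)k(y)$. This function is symmetric, vanishes on the boundary and has a bounded mixed derivative. It is concave in $x$ because $\chi\ge k\ge0$. Hence $uv+\delta H_\eta(2u-1,2v-1)$ is a CI copula for small $\delta>0$. As $\eta\downarrow0$, $H_\eta$ converges boundedly to $1-(1-k(x))(1-k(y))$ on the open square. Therefore
\[
\frac\rho\gamma\longrightarrow\frac32\cdot\frac{1-\ell^2/4}{1-\ell/3}=\frac{9\ell}4 .
\]
\end{example}

For $(U,V)\sim C$, put $X=2U-1$ and $Y=2V-1$, and let
\[
Z=\sgn(XY)\min(|X|,|Y|),\qquad R=\max(|X|,|Y|).
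\]
The sign--magnitude representation \cite[Lemma~3.1]{ARS} states that
\begin{equation}\label{eq:ZR}
\rho(C)=3\,\E[ZR],\qquad\gamma(C)=2\,\E Z .
\end{equation}
Call a pair $(Z,R)$ \emph{admissible} if $|Z|\le R$, the density of $Z$ is $1-|z|$ on $[-1,1]$, and the density of $R$ is $2y$ on $\I$. The pair of $\Pi$ is admissible.

Given an admissible pair, choose $(X,Y)$ from $\pm(Z,R)$ and $\pm(R,Z)$ with equal probabilities. Both coordinates then have density $\frac12(1-|x|)+\frac12|x|=\frac12$. We obtain a symmetric and radially symmetric copula with the given pair and with $\gamma=0$. It satisfies
\begin{equation}\label{eq:unfold}
4\,\PP(X>z,Y>y)=\PP(Z>z,R>y)+\PP(Z>y),\qquad|z|\le y .
\end{equation}
Applied to the pair of $\Pi$, this construction returns $\Pi$.

\begin{example}[The threshold copula]\label{ex:threshold}
Put mass $\min(2y,1-y)\de y$ on the points $(-y,y)$, $y\in\I$. The remaining density of $Z$ is $1+3z$ on $[-\frac13,0]$ and $1-z$ on $\I$. The remaining density of $R$ is $3y-1$ on $[\frac13,1]$. Couple these remainders, each of mass $\frac23$, comonotonically. This gives
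\[
Z=R-\tfrac23\quad\text{for }R\le\tfrac23,\qquad Z=1-\sqrt{(1-R)(1+3R)}\quad\text{for }R\ge\tfrac23 .
\]
The resulting pair $(Z_*,R_*)$ is admissible, and we denote its copula by $C_*$. Substituting $x=3y-1$ in the comonotone part, we find
\begin{align*}
\E[Z_*R_*]&=-\int_0^1y^2\min(2y,1-y)\de y+\frac1{27}\int_0^1x(x^2-1)\de x\\
&\qquad+\frac19\int_1^2x(1+x)\Bigl(1-\sqrt{\tfrac{4-x^2}3}\Bigr)\de x\\
&=-\frac{13}{162}-\frac1{108}+\Bigl(\frac{31}{108}-\frac{2\pi}{27\sqrt3}\Bigr).
\end{align*}
Thus $\rho(C_*)=\rho_*$ and $\gamma(C_*)=0$. Proposition~\ref{prop:threshold} shows that $C_*$ is PQD.
\end{example}

\begin{example}[Small rho under PQD]\label{ex:bands}
We use the elementary transfers of Tchen \cite{Tchen}. Moving equal masses from the upper left and lower right corners of a rectangle to its other two corners preserves the margins. It raises the distribution function by that mass inside the rectangle and leaves it unchanged outside. For small $\varepsilon>0$, start from $\Pi$ and apply such transfers to
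\begin{itemize}
\item the squares $[u,v]^2\subset\I^2$ with $0<v-u<\varepsilon$, with intensity $\de u\de v$;
\item the rectangles $[u,u+w]\times[1-u-\frac\varepsilon2,1-u+\frac\varepsilon2-w]$ with $0<w<\varepsilon$ and $2\varepsilon\le|u-\frac12|\le\frac12-2\varepsilon$, with intensity $\frac12\de u\de w$.
\end{itemize}
The first family removes exactly the Lebesgue measure on $\{|u-v|<\varepsilon\}$. The second removes a density of at most $1$ outside this band. The result is therefore a PQD copula. A rectangle of the second family has area $w(\varepsilon-w)$ and meets the antidiagonal in a segment of horizontal length $\min(w,\varepsilon-w)$. Hence
\[
\rho=12\bigl(\tfrac13+\tfrac1{12}\bigr)\varepsilon^3+O(\varepsilon^4),\qquad
\gamma=4\bigl(\tfrac12+\tfrac18\bigr)\varepsilon^2+O(\varepsilon^3).
\]
Thus $\rho/\gamma^{3/2}\to\sqrt{8/5}$. By continuity in $\varepsilon$, all small positive values of $\gamma$ occur.
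\end{example}

\section{The dual inequalities and proof of sharpness}\label{sec:proof}

\subsection{The lower boundary under SI}

\begin{proposition}\label{prop:si-lower}
For every SI copula and every $b\in\I$, we have $\rho\ge(\frac34+\frac38b)\gamma-\frac18b^3$.
\end{proposition}

\begin{proof}
In \eqref{eq:lagrange}, take $2t=1+b/2$ and $2\psi(y)=(y-b/2)\mathbf 1\{y\le b\}$. The last integral there contributes $-b^3/8$. It remains to show that $\LL$ has a nonnegative integral along each nondecreasing path.

For $y>b$, put $\mu=\max(|s|,y)$. Then $\LL\ge1-\mu^2-2t(1-\mu)=(1-\mu)(\mu-b/2)\ge0$. For $y\le b$, put $a=\max(-s,0)$. Direct calculation gives
\[
\LL(s,y)-a(b-2y)=\begin{cases}
(1-s)(s-y),&y\le s\le1,\\
(y-|s|)(|s|+b/2),&|s|\le y,\\
(1-a)(a-y),&-1\le s\le-y,
\end{cases}
\]
and each expression is nonnegative. Along a nondecreasing path, $a=a(y)$ is nonincreasing. Hence
\[
\int_0^ba(y)(b-2y)\de y=\int_0^b\{a(y)-a(b/2)\}(b-2y)\de y\ge0 .\qedhere
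\]
\end{proof}

\subsection{The upper boundary under SI}

Let $\lambda=2t\ge4$ and choose $\psi(y)=1-p(\theta)$ with $p$ from \eqref{eq:p}. In the variables $z$ and $\theta$, the function $\LL$ becomes
\[
\Lambda(z,\theta)=2p(\theta)z-z^2-\min\{\theta,\lambda z,\lambda(2-z)\}.
\]
Put $\Psi(\beta)=4\int_\beta^{2q}(1-p)\de\theta$ for $0\le\beta\le2q$.

\begin{lemma}[Properties of the multiplier]\label{lem:p}
Let $w\in[0,q]$ and $c=2-r(w)$.
\begin{enumerate}[(i)]
\item The function $p$ decreases on $[r_0^2,2q]$, and $p(\theta)^2\ge\theta$ on $[0,r_0^2]$.
\item $\int_{e(w)}^{T(w)}(p-c)\de\theta=0$.
\item $\int_0^{e(w)}(p^2-\theta)\de\theta+\int_{e(w)}^{T(w)}(c^2-\theta)\de\theta=\Psi(T(w))\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use \eqref{eq:ode} throughout.

(i) The function $r+wr'=(r+T/r)/2$ has derivative $\frac12-w(r')^2/r$. This is positive because $w\le q\le r$ and $r'\le\frac14$. The inequality $p^2\ge\theta$ is clear on $[0,qm]$. The function $(2-r)^2-e$ has derivative $-r'\{2(2-r)-w\}\le0$, since $2-r\ge m>q$. Its value at $w=q$ is $m(m-q)>0$, which proves the inequality on $[qm,r_0^2]$.

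(ii) The integral vanishes at $w=0$. Its derivative in $w$ is $-wr'T'+r'(T-e)=0$.

(iii) The left-hand side has derivative
\[
r(c^2-T-2cwr')=4r(1-r-wr')=\frac{\mathrm d}{\mathrm dw}\Psi(T(w)).
\]
At $w=q$, it equals
\[
\frac{q^4}2+\frac{q(m^3-q^3)}3+qm^2(2-m)-2q^2=\frac q6(q^3-12q+12m^2-4m^3),
\]
which is $0=\Psi(2q)$ by \eqref{eq:match}. This proves the identity. By~(i), $\Psi$ is concave on $[r_0^2,2q]$, and the identity at $w=0$ gives $\Psi(r_0^2)\ge0$. Hence $\Psi\ge0$ on this interval.
\end{proof}

\begin{lemma}[Dual feasibility along monotone paths]\label{lem:dual}
If $\lambda\ge4$, every nondecreasing $z\colon[0,\lambda]\to[0,2]$ satisfies $\int_0^\lambda\Lambda(z(\theta),\theta)\de\theta\le0$.
\end{lemma}

\begin{proof}
For $\theta>2q>1$ we have $p=1$, and $\Lambda\le0$ because $z(2-z)\le\min\{1,2z,2(2-z)\}$.

On $[0,2q]$, monotonicity provides $0\le\alpha\le\beta\le2q$ with the following properties, up to endpoints. The condition $z\le q/2$ holds exactly on $(0,\alpha)$, and the condition $\lambda(2-z)\le\theta$ holds exactly on $(\beta,2q)$. The two conditions exclude each other, since the second forces $z\ge2-q/2$.

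\emph{The outer intervals.} On $(0,\alpha)$ we claim that $\Lambda\le0$. Since $p\le2$, we have $2pz-z^2\le\lambda z\le\lambda(2-z)$, so it suffices to show $2pz-z^2\le\theta$. For $\theta\le q^2$, the left-hand side is at most $p^2=\theta$. For $q^2\le\theta\le qm$, it is at most $pq=\theta$. For $\theta\ge qm$, the bound $p\le2-r_0\le m+q/4$ shows that it is at most $(m+q/4)q-q^2/4=qm$.

On $(\beta,2q)$, put $a=2-z$. Then $\Lambda-4(p-1)=a(4-a-2p-\lambda)\le0$, so this interval contributes at most $-\Psi(\beta)$.

\emph{The middle interval.} On $(\alpha,\beta)$ we have $\lambda z>2q$, and the minimum in $\Lambda$ equals $\theta$. It remains to prove
\[
J\coloneqq\int_\alpha^\beta(2pz-z^2-\theta)\de\theta\le\Psi(\beta).
\]
Suppose that $\beta\le r_0^2$. Lemma~\ref{lem:p}(i) gives $J-\Psi(\beta)\le\int_0^\beta(p^2-\theta)\de\theta-\Psi(\beta)$. The right-hand side has derivative $(2-p(\beta))^2-\beta\ge r_0^2-\beta\ge0$. It vanishes at $\beta=r_0^2$ by Lemma~\ref{lem:p}(iii), and is therefore nonpositive.

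Otherwise $\beta=T(w)$ for some $w>0$. Write $e=e(w)$ and $c=2-r(w)$. On $[e,\beta]$, the function $p-c$ is first nonnegative and then nonpositive, and its integral is zero. Thus $\int_x^\beta(p-c)\le0$ for all $x\in[e,\beta]$. Since $z\mathbf 1_{(\alpha,\beta)}$ is nonnegative and nondecreasing on $[e,\beta)$, integrating over its upper level sets gives
\[
\int_{\max(\alpha,e)}^\beta(p-c)z\de\theta\le0 .
\]
Let $\bar p$ equal $p$ on $[0,e]$ and $c$ on $[e,\beta]$. Then
\[
J\le\int_\alpha^\beta(2\bar pz-z^2-\theta)\de\theta\le\int_\alpha^\beta(\bar p^2-\theta)\de\theta .
\]
As a function of $\alpha$, the last integral is nonincreasing on $[0,e]$ and convex on $[e,\beta]$. It is therefore largest at $\alpha=0$ or at $\alpha=\beta$. By Lemma~\ref{lem:p}(iii), its values there are $\Psi(\beta)$ and $0\le\Psi(\beta)$.
\end{proof}

\begin{proposition}[Sharp supporting inequalities]\label{prop:si-upper}
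For $\lambda=2t\ge4$, the profile $\sigma_\lambda$ maximizes $\rho-\frac32t\gamma$ over $\Omega^{\SI}$. Its coefficients are $\gamma=\Gamma/\lambda^3$ and $\rho=9\Gamma/(8\lambda^2)$.
\end{proposition}

\begin{proof}
We have $\Lambda(0,\theta)=0$ and $\Lambda(2,\theta)=4(p-1)$, so $\Lambda$ vanishes along $z_w$ for $w>q$. For $w\le q$, use $\Lambda\ge2pz-z^2-\theta$ on $(w^2,T(w))$. Since $p^2=\theta$ on $[0,w^2]$, Lemma~\ref{lem:p}(ii) and~(iii) give $\int_0^\lambda\Lambda(z_w(\theta),\theta)\de\theta\ge0$. Lemma~\ref{lem:dual} forces equality. By \eqref{eq:lagrange} and Lemma~\ref{lem:dual}, $\sigma_\lambda$ is optimal.

Equality also shows that the minimum in $\Lambda(z_w(\theta),\theta)$ equals $\theta$ almost everywhere on $(w^2,T(w))$. Hence \eqref{eq:profile} gives
\[
\gamma=\frac2{\lambda^3}\int_0^q\int_{w^2}^{T(w)}\theta\de\theta\de w=\frac\Gamma{\lambda^3},\qquad
\rho=\frac3{2\lambda^2}\int_0^q\int_{w^2}^{T(w)}z_w(2-z_w)\de\theta\de w\eqqcolon\frac A{\lambda^2},
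\]
where $A$ does not depend on $\lambda$. For $\lambda>4$, optimality implies that $\mu\mapsto A\mu^{-2}-\frac34\lambda\Gamma\mu^{-3}$ attains its maximum over $\mu\ge4$ at $\mu=\lambda$. Differentiation gives $A=9\Gamma/8$.
\end{proof}

\begin{proposition}[The outer curve]\label{prop:outer}
Every SI copula satisfies $\rho-\frac32t\gamma\le h(t)$ for all $t>0$.
\end{proposition}

\begin{proof}
For $t\ge1$, let $\psi(y)=(1-\sqrt{2t(1-y)})_+$. For $t\le1$, let
\[
\psi(y)=\begin{cases}(y-t/2)_+,&y\le1-t/2,\\ 1-\sqrt{2t(1-y)},&y\ge1-t/2.\end{cases}
\]
In both cases $(1-\psi)^2-2t(1-y)\le(1-t-\psi)_+^2$. Since $\psi\ge0$ and $c_t$ is even in $s$, we may take $s\ge0$ when maximizing $\LL$. Then $\LL$ is the larger of
\[
(1-s)(1+s-2t-2\psi)\qquad\text{and}\qquad(1-\psi)^2-2t(1-y)-(s-\psi)^2,
\]
so that $\LL\le(1-t-\psi)_+^2$. Insert this in \eqref{eq:lagrange}. For $t\ge1$ the bound is $3/(40t^2)$. For $t\le1$ it is $\frac32\{\frac13(1-t)^2(2+t)+\frac14t^2-\frac15t^3\}$. Both equal $h(t)$.
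\end{proof}

\subsection{The trace inequality under CI}

\begin{proposition}\label{prop:ci}
Every CI copula satisfies $\gamma\le\rho\le\frac94\ell\gamma$, where $\ell=3-\sqrt5$.
\end{proposition}

\begin{proof}
Let $H(x,y)$ be the average of $D(\frac{1+x}2,\frac{1+y}2)$ over the eight symmetries of $[-1,1]^2$. A similar folding is used in \cite[Section~2]{FT}. The function $H$ is nonnegative and symmetric, and it is even and concave in each variable. With $d(x)=H(x,x)$,
\[
\rho=12\int_{\I^2}H,\qquad\gamma=8\int_0^1d .
\]

For $0\le x<y\le1$, concavity gives $H(x,y)\ge d(y)$ and $H(x,y)\ge d(x)(1-y)/(1-x)$. Hence $\int_{\I^2}H\ge\int_0^12x\,d(x)\de x$ and $\int_{\I^2}H\ge\int_0^1(1-x)d(x)\de x$. The first inequality plus twice the second gives $\rho\ge\gamma$.

For the upper bound, put $K=3\ell/2$ and $a=1-\ell$. We must show that $\int_{\I^2}H\le K\int_0^1d$. Replace $H(x,y)$ by $\E H((1-\varepsilon)x+\varepsilon N_1,(1-\varepsilon)y+\varepsilon N_2)$, where $N_1,N_2$ are independent with the same smooth even density supported in $(-1,1)$. This preserves the listed properties of $H$ and converges uniformly as $\varepsilon\downarrow0$. We may thus assume that $H$ is smooth. Then $d'\le0$ on $\I$, and symmetry and concavity give
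\begin{equation}\label{eq:tangent}
H(x,y)\le d(x)+\tfrac12(y-x)d'(x).
\end{equation}
Integrate \eqref{eq:tangent} over $[a,1]^2$, integrate by parts, and use $d(1)\ge0$. This yields
\begin{equation}\label{eq:corner}
\int_{[a,1]^2}H\le K\int_a^1d-\frac{\ell^2}4\,d(a).
\end{equation}
The function $\varphi(x)=(2-K)x-x^2$ increases on $[0,a]$. The relation $\ell^2=6\ell-4$ gives $\varphi(a)=\ell^2/4$. In particular, $\varphi(x)\le(1-x)^2/2$ on $[0,a]$. By \eqref{eq:tangent} and $d'\le0$, the rest of $\I^2$ contributes
\begin{align*}
2\int_0^a\int_x^1H\de y\de x&\le\int_0^a\bigl\{2(1-x)d+\tfrac12(1-x)^2d'\bigr\}\de x\\
&\le\int_0^a\{2(1-x)d+\varphi d'\}\de x=K\int_0^ad+\frac{\ell^2}4\,d(a).
\end{align*}
Adding \eqref{eq:corner} completes the proof.
\end{proof}

\subsection{The two bounds under PQD}

The next proof finds a coupling with pointwise largest survival function under an order constraint. The directional transport of Nutz and Wang \cite{NW} is an earlier extremal coupling of this kind.

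\begin{proposition}\label{prop:threshold}
The copula $C_*$ is PQD. Every PQD copula with $\gamma=0$ has $\rho\le\rho(C_*)$.
\end{proposition}

\begin{proof}
If $C$ is PQD, then $\PP(Z>x)\ge(1-x)^2/2\ge\PP(Z<-x)$ for $x\in\I$. When $\E Z=0$, both inequalities must be equalities. Since $\PP(R>x)+\PP(|Z|>x)=2(1-x)$, the pair $(Z,R)$ is then admissible.

We claim that every admissible pair satisfies
\begin{equation}\label{eq:dominance}
\PP(Z>z,R>y)\le\PP(Z_*>z,R_*>y),\qquad z\in[-1,1],\ y\in\I .
\end{equation}
If $y\le-z$, both sides equal $\PP(R>y)-\PP(Z\le z)$. Let $y>-z$. The right-hand side is then $\min\{S_1(z),S_2(y)\}$, where $S_1$ and $S_2$ are the survival functions of the two remainders in Example~\ref{ex:threshold}. Because $|Z|\le R$, the left-hand side is at most each of
\[
\PP(Z>z)-\PP(R<-z)\qquad\text{and}\qquad\PP(R>y)-\PP(Z<-y).
\]
The first expression equals $S_1(z)$ if $z\ge-\frac13$, and the second equals $S_2(y)$ if $y\ge\frac13$. At least one of these two conditions holds. If the other fails, the corresponding survival function has its largest value $\frac23$ and does not affect the minimum. This proves \eqref{eq:dominance}.

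Integrating \eqref{eq:dominance} gives $\E[ZR]\le\E[Z_*R_*]$, and \eqref{eq:ZR} yields the bound on rho. Applying \eqref{eq:dominance} to the pair of $\Pi$ and using \eqref{eq:unfold}, we get $C_*\ge\Pi$ on the triangle above both diagonals. The symmetries of $C_*$ extend this to $\I^2$.
\end{proof}

\begin{proposition}\label{prop:bands}
If $C$ is PQD and $\rho(C)=5\varepsilon^3$, then $\gamma(C)\le\frac52\varepsilon^2+O(\varepsilon^{7/3})$, with an absolute implied constant.
\end{proposition}

\begin{proof}
If $\varepsilon=0$, then $C=\Pi$, so let $\varepsilon>0$. Extend $D\ge0$ by zero outside $\I^2$. As $C$ is 2-increasing,
\begin{equation}\label{eq:rectangle}
D(u,v')+D(u',v)\le D(u,v)+D(u',v')+(u'-u)(v'-v),\qquad u\le u',\ v\le v'.
\end{equation}
Apply this to $[u-w,u]\times[v,v+\eta-w]$ and to $[u,u+w]\times[v-\eta+w,v]$. Keep only $D(u,v)$ on the left, and average over $w\in[0,\eta]$. For every $\eta>0$, this gives
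\begin{equation}\label{eq:cross}
D(u,v)\le\frac1{2\eta}\int_{-\eta}^\eta\{D(u+w,v)+D(u,v+w)\}\de w+\frac{\eta^2}6 .
\end{equation}
Let $B_1=\{|u-v|\le\varepsilon\}$ and $B_2=\{|u+v-1|\le\varepsilon/2\}$. With $\eta=\varepsilon$, we obtain
\[
\int_0^1D(u,u)\de u\le\frac1\varepsilon\int_{B_1}D+\frac{\varepsilon^2}6 .
\]
Next apply \eqref{eq:rectangle} to $[u,u+w]\times[1-u-w,1-u]$. Integrating over $u\in[-w,1]$ and averaging over $w\in[0,\varepsilon/2]$ gives
\[
\int_0^1D(u,1-u)\de u\le\frac1\varepsilon\int_{B_2}D+\frac{\varepsilon^2}{24}+\frac{\varepsilon^3}{64}.
\]
The overlap $B_1\cap B_2$ lies in $Q=[\frac12-\varepsilon,\frac12+\varepsilon]^2$. Since $\int D=5\varepsilon^3/12$, inequality \eqref{eq:cross} with $\eta=\varepsilon^{2/3}$ gives
\[
\int_QD\le\frac{2\varepsilon}\eta\int D+\frac23\varepsilon^2\eta^2=O(\varepsilon^{10/3}).
\]
Altogether, $\gamma/4\le(\frac5{12}+\frac16+\frac1{24})\varepsilon^2+O(\varepsilon^{7/3})$, as claimed.
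\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part (i).} Proposition~\ref{prop:si-lower} with $b=\sqrt g$ and Example~\ref{ex:si-lower} prove \eqref{eq:si-lower}.

Proposition~\ref{prop:outer} gives $\rhoup_{\SI}\le\rho^+$, with equality at $g=0$ and $g=1$. Let $0<g<1$. Only $M$ has $\rho=1$, so $\rhoup_{\SI}(g)<\rhoup_{\SI}(1)$. The concave function $\rhoup_{\SI}$ therefore has a supporting line at $g$ with some slope $\frac32t>0$. By Example~\ref{ex:inner}, $\rhoup_{\SI}(g)-\frac32tg>h(t)-\frac1{100}$. Hence $\rhoup_{\SI}(g)>\rho^+(g)-\frac1{100}$.

Eliminating $\lambda$ in Proposition~\ref{prop:si-upper} gives $\rhoup_{\SI}(g)=\kappa g^{2/3}$ for $0<g\le\Gamma/64=(2\kappa/9)^3$. In particular, $\kappa$ does not depend on the choice of $x_*$. For $t\ge2$, the maximum of $\rho-\frac32t\gamma$ equals $3\Gamma/(32t^2)$, and it lies between $h(t)-G(1)/t^2$ and $h(t)$. Thus $0.7089<\Gamma\le0.8$. This gives $1.003<\kappa<1.045$ and $\Gamma/64>0.011$.

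\emph{Part (ii).} The inequalities are Proposition~\ref{prop:ci}. The copulas $(1-g)\Pi+gM$ attain the lower one, and Example~\ref{ex:ci} identifies the supremum in \eqref{eq:ci}. Since $\rhoup_{\CI}$ is concave and vanishes at $0$, this supremum equals the limit.

\emph{Part (iii).} The first identity follows from Example~\ref{ex:threshold} and Proposition~\ref{prop:threshold}. For the second, Example~\ref{ex:bands} bounds the upper limit by $\sqrt{8/5}$. In particular $\rholo_{\PQD}(g)\to0$, so Proposition~\ref{prop:bands} bounds the lower limit from below by $5(2/5)^{3/2}=\sqrt{8/5}$.
\end{proof}

\subsection{Proofs of the consequences}

\begin{proof}[Proof of Corollary~\ref{cor:discrepancy}]
By \eqref{eq:si-lower}, the first maximum is that of $(g-g^{3/2})/4$. It equals $1/27$, at $g=4/9$. The second maximum corresponds to $t=2/3$. By Proposition~\ref{prop:outer} and \eqref{eq:gap}, it lies between $h(\frac23)-G(\frac23)>0.217$ and $h(\frac23)=\frac{61}{270}$. The threshold statement is the first identity in \eqref{eq:pqd}.
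\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:efficiency}]
By Theorem~\ref{thm:main}, the ratio $\rho/\gamma$ has infimum $3/4$ and supremum $\infty$ on $\SI\setminus\{\Pi\}$. On $\CI\setminus\{\Pi\}$, it has infimum $1$ and supremum $9\ell/4$. This gives the four bounds, since $\frac32(9\ell/4)^{-2}=(7+3\sqrt5)/27$.

The ratio is constant along $(1-\delta)\Pi+\delta C$. Bilinear interpolation of $C$ on a fine grid preserves concavity in either variable, gives a copula with bounded density, and approximates $C$ uniformly. Hence each bound is approached by families of the stated form.
\end{proof}

\end{document}
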